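# An inverse-Ackermann lower bound for pure dynamic programs that add up-links to a rooted tree

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *Given a rooted tree with $n$ nodes and $m\ge n$ ancestor–descendant links with nonnegative costs, we wish to make the tree 2-connected at minimum cost. We study dynamic programs for this problem that neither subtract nor branch on the costs, modeled as circuits with two-input gates. In the worst case, $\Theta(m\,\alpha(m,n))$ gates $\min$ and $+$ are necessary and sufficient to compute the optimum, where $\alpha$ is the inverse Ackermann function. If the circuit must report the optimum of every subtree, the lower bound holds for arbitrary nondecreasing gates and any finite approximation ratio. Approximating only the overall optimum, within any finite ratio, still takes $\Omega(m\log\alpha(m,n))$ gates $\min$, $\max$ and $+$.*

## 1. Introduction

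Making a tree 2-connected with a cheapest subset of given links is NP-hard, for both node- and edge-connectivity [Frederickson and Ja'Ja' 1981]. It becomes tractable when the tree is rooted and every link is an *up-link*, that is, joins a node to one of its ancestors. For edge-connectivity, this case is a building block of approximation algorithms [Traub and Zenklusen 2021]. With $n$ nodes and $m\ge n$ links, it can be solved in $O(M\alpha(M,n))$ time, where $M=m\,\alpha(m,n)$ [Galluccio and Proietti 2003]. The node version, **Up-link NC-WTAP**, was studied by [Azevedo and Wakabayashi 2023]. They give a $(\min,+)$ recurrence with one value per subtree, evaluate it in $O(n+m\log m)$ time, and ask whether linear time is possible.

We ask whether a better recurrence can achieve this. Following the literature on *pure dynamic programming* [Jerrum and Snir 1982, Jukna 2015, Kluk and Nederlof 2025], we model a recurrence as a *circuit*. This is an acyclic digraph whose sources are the link costs (one source per link) and nonnegative constants. Its other vertices, the *gates*, have two incoming *wires* each. The circuit may depend arbitrarily on the tree and the links, but must work for all costs. It is *monotone* if each gate applies a function $\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ that is nondecreasing in both arguments, as in [Pudlák 1997]. Minimum, maximum, sum, product and rounding are examples. A vertex $o$ *$\rho$-approximates* a quantity $f$ if $f(c)\le o(c)\le\rho f(c)$ for every cost vector $c$. The ratio $\rho$ may depend on the tree and the links.

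We prove three worst-case lower bounds on the number of gates:

i) $\Omega(m\,\alpha(m,n))$ for monotone circuits that approximate the values of all subtrees within some finite ratio (Theorem 1);

ii) $\Omega(m\,\alpha(m,n))$ for $(\min,+)$ circuits that compute only the optimum, exactly (Theorem 2);

iii) $\Omega(m\log\alpha(m,n))$ for $(\min,\max,+)$ circuits that approximate only the optimum, within some finite ratio (Theorem 3).

All three are superlinear when $m=O(n)$, and a $(\min,+)$ circuit matches the first two (Theorem 4). The bounds do not apply to algorithms that subtract or branch on the costs, such as the heap implementation of [Azevedo and Wakabayashi 2023].

We know of no published superlinear lower bound for this problem. The closest results are the inverse-Ackermann bounds of [Tarjan 1978] and [Chazelle and Rosenberg 1991], for circuits that must output a conjunction or sum along each of $m$ given paths. Our circuits have no such obligation, and in ii) and iii) they have a single output.

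## 2. A family of hard instances for Up-link NC-WTAP

Let $T=(V,E)$ be a tree with root $r$, let $L$ be a set of up-links, and let $c\in\mathbb Q^L_{\ge0}$. We assume that $T+L$ is 2-connected, so $r$ has a single child $r^+$. Let $V':=V-\{r,r^+\}$, and let $T_v$ be the subtree rooted at $v$. A path is *vertical* if it runs from a node, its *bottom*, to an ancestor, its *top*; the two may coincide.

Identify each up-link with its tree path minus the two highest nodes. Up-links then correspond bijectively to vertical paths in $V'$. A link contains $v$ exactly when it joins $T_v$ to a proper ancestor of the parent of $v$. Hence $T+F$ is 2-connected if and only if $F$ covers $V'$, and we call such an $F$ a *cover*.

For $v\in V'$, let $D(v)$ be the minimum cost of covering $T_v$. The optimum $\mathrm{OPT}$ is the sum of $D(v)$ over the children of $r^+$. The recurrence of [Azevedo and Wakabayashi 2023] reads

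$$D(v)=\min_{\ell\ni v}\Big\{c(\ell)+\sum_{u\in R_{v,\ell}}D(u)\Big\},\tag{1}$$

where $R_{v,\ell}$ is the set of roots of $T_v-\ell$.

Let $A(1,j)=2^j$, and for $i\ge2$ let $A(i,1)=A(i-1,2)$ and $A(i,j+1)=A(i-1,A(i,j))$. Then $\alpha(m,n):=\min\{i\ge1: A(i,\lfloor m/n\rfloor)>\log_2n\}$.

Our construction follows the double recursion of [Tarjan 1975, Tarjan 1978]. Let $h(0,s)=h(k,0)=2$ and, for $k,s\ge1$,

$$h(k,s):=h(k,s-1)+h\big(k-1,\,2^{h(k,s-1)}\big).$$

For $k\ge0$ and $s\ge1$, the *pattern* $G(k,s)$ is a multiset of vertical paths in the complete binary tree of height $h(k,s)$. Its paths start at leaves, exactly $s$ at each, and avoid the root. We write $\mathrm{lev}(v)$ for the level of $v$, the leaves having level $0$.

The pattern $G(0,s)$ consists of $s$ copies of the one-node path at each leaf. For $k\ge1$, we build $G(k,s)$ by doing the following for $i=1,\dots,s$.

i) Let $a:=h(k,i-1)$. The levels $a,\dots,h(k,i)$ form a forest of complete binary trees of height $h(k-1,2^a)$. Place a copy of $G(k-1,2^a)$ on each of them.

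ii) Each node of level $a$ is the bottom of $2^a$ of these paths and has $2^a$ leaves below it. Prolong these paths down to distinct leaves.

For $k\ge1$ the resulting paths are distinct, since those starting at the same leaf have different tops.

The interval of levels $[0,h(k,s))$ is the *block of rank $k$*. The other blocks are inherited, with the appropriate shift, from the copies in step i). Thus a block of rank $0$ has two levels, and a block of rank $j\ge1$ consists of two levels followed by its *children*, which are disjoint blocks of rank $j-1$. In particular, distinct blocks have distinct lowest levels.

A node $e$ on the lowest level of a block $B$ is a *hub* of $B$, and has the rank of $B$. Its *group* $Q_e$ consists of the paths that contain $e$ and have their top in $B$.

**Lemma 1.** *For $k,s\ge1$, the pattern $G(k,s)$ has the following properties.*

*(a) For each $j\in\{0,\dots,k\}$, the groups of rank $j$ partition the paths. The groups of one block have equal size, which is at least $4$ if $j<k$.*

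*(b) The members of a group of rank $j\ge1$ have their tops in distinct children of its block.*

*(c) Two distinct paths lie together in at most one group.*

*(d) $2^{h(k,s)}\le A(k+4,s)$.*

*Proof.* By induction, the top of each path lies in exactly one block of each rank. A block $B$ of rank $j$ carries copies of one pattern $G(j,s')$, where $s'\ge4$ if $j<k$. The paths with top in $B$ are the paths of these copies, possibly prolonged below $B$. Each hub of $B$ therefore lies on $s'$ of them, and for $j\ge1$ exactly one of these ends in each child of $B$. This gives (a) and (b).

If two paths shared groups of ranks $j>j'$, their tops would lie in one block of rank $j'$, hence in one child of the block of rank $j$. This contradicts (b), and (c) follows.

For (d), let $N(k,s):=2^{h(k,s)}$. We show that $N(k,s)+2\le A(k+3,s+1)$ for all $k,s\ge0$. If $k=0$ or $s=0$, this holds because $A(3,1)=16$. Otherwise, let $X:=N(k,s-1)$ and $Y:=A(k+2,X+1)$. By induction, $N(k-1,X)\le Y-2$ and $X+2\le A(k+3,s)$. Since $N(k,s)=X\cdot N(k-1,X)$ and $4\le X\le Y$,

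$$N(k,s)+2\le XY\le2^Y\le A(k+2,X+2)\le A(k+3,s+1).$$

Finally, $A(k+3,s+1)\le A(k+4,s)$ for $s\ge1$. ∎

Now fix $n\le m\le n^2$. When $\alpha(m,n)$ is bounded, our lower bounds only assert $\Omega(m)$. This is witnessed by a path with $\Omega(m)$ links that include all one-node links, since the circuit must then read every cost. So assume $\alpha(m,n)\ge7$, and set

$$k:=\alpha(m,n)-5,\qquad s:=\lfloor m/n\rfloor,\qquad N:=2^{h(k,s)}.$$

By Lemma 1(d), $16\le N\le\log_2n$, so $8N\le n$. Take $t:=\lfloor n/(8N)\rfloor$ copies of the binary tree carrying $G(k,s)$, and make their roots children of $r^+$. Their nodes are the *core nodes*, and their paths form the set $Q$ of *long links*. Levels, blocks, hubs and groups refer to these copies.

Give each core node $v$ a new leaf child $v^*$, and add the links $z_v:=\{v^*\}$ and $w_v:=\{v^*,v\}$. Call the resulting tree with its links $I(n,m)$. It has at most $4Nt+2\le n$ nodes and at most $(s+4)Nt\le m$ links, and

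$$|Q|=sNt\ge m/32.\tag{2}$$

## 3. Lower bounds for Up-link NC-WTAP

We begin with circuits that produce the whole table of (1). The proof traces paths through the circuit as in [Karchmer and Wigderson 1990]. It then charges wires to blocks, in the manner of the information transfer method of [Pătraşcu and Demaine 2006].

**Theorem 1.** *Let $\rho\ge1$. A monotone circuit that $\rho$-approximates $D(v)$ for every core node $v$ of $I(n,m)$ has at least $k|Q|/2=\Omega(m\,\alpha(m,n))$ gates.*

*Proof.* Let $o_v$ be the vertex that approximates $D(v)$, and fix an integer $\beta>\rho n$. For a core node $v$ and a link $\ell\ni v$, define two cost vectors:

- $a_{v,\ell}$ equals $\beta^{\mathrm{lev}(v)}$ on $\ell$, on every $z_u$, and on every $w_u$ with $\mathrm{lev}(u)<\mathrm{lev}(v)$. It equals $\beta^n$ elsewhere.
- $b_v$ equals $\beta^{\mathrm{lev}(v)+1}$ on the links containing $v$, and $0$ elsewhere.

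Under $a_{v,\ell}$ we have $D(v)\le n\beta^{\mathrm{lev}(v)}$, and under $b_v$ we have $D(v)\ge\beta^{\mathrm{lev}(v)+1}$. Hence $o_v(a_{v,\ell})<o_v(b_v)$. By monotonicity, a gate $g$ with $g(a_{v,\ell})<g(b_v)$ has an input satisfying the same inequality. The only source that satisfies it is $\ell$. We may therefore fix a directed path $\pi(v,\ell)$ from the source $\ell$ to $o_v$, all of whose vertices satisfy it.

We claim that

$$\text{if }\pi(v,\ell)\text{ meets }\pi(v',\ell')\text{ and }\mathrm{lev}(v)\le\mathrm{lev}(v'),\text{ then }v'\in\ell.\tag{3}$$

First observe that $b_u\le a_{v,\ell}$ whenever $\mathrm{lev}(u)<\mathrm{lev}(v)$ or $u\notin\ell$. In the first case, all entries of $b_u$ are at most $\beta^{\mathrm{lev}(v)}$. In the remaining case, $a_{v,\ell}$ equals $\beta^n$ on every link containing $u$.

Now suppose that (3) fails. Since $v'\notin\ell$, we have $b_{v'}\le a_{v,\ell}$. Either $\mathrm{lev}(v)<\mathrm{lev}(v')$, or $v$ and $v'$ are distinct nodes of one level and so $v\notin\ell'$. In both cases $b_v\le a_{v',\ell'}$. A common vertex $g$ of the two paths then satisfies

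$$g(a_{v,\ell})<g(b_v)\le g(a_{v',\ell'})<g(b_{v'})\le g(a_{v,\ell}),$$

which is impossible. This proves (3).

For a vertex $g$ on one of these paths, let $C(g)$ be the set of nodes $v$ such that $g$ lies on some $\pi(v,\ell)$. Let $\lambda(g)$ be the highest level of a node in $C(g)$.

Consider a hub $e$ of a block $P$ of rank at least $1$, and a link $q\in Q_e$. There are $k|Q|$ such pairs $(e,q)$. Let $B$ be the child of $P$ that contains the top of $q$. By (3), for every $g$ on $\pi(e,q)$, all nodes of $C(g)$ of level at least $\mathrm{lev}(e)$ lie on $q$. So $\lambda(g)$ lies between $\mathrm{lev}(e)$ and the level of the top of $q$.

At the source $q$ we have $\lambda\in B$, because $C$ contains the top of $q$ there. At $o_e$ we have $\lambda=\mathrm{lev}(e)\notin B$, by (3) applied to $\pi(e,w_e)$. Thus $\pi(e,q)$ has a wire $(g,g')$ with $\lambda(g)\in B$ and $\lambda(g')\in P-B$.

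This wire determines the pair $(e,q)$. Indeed, $P$ is the smallest block containing both $\lambda(g)$ and $\lambda(g')$, and $B$ is its child containing $\lambda(g)$. The hub $e$ is the only node of $C(g)$ on the lowest level of $P$. By Lemma 1(b), $q$ is the only member of $Q_e$ with top in $B$. Hence there are at least $k|Q|$ wires, and each gate receives two. ∎

A dynamic program could avoid the table of (1) altogether. With $\min$ and $+$, this does not help. The proof uses the exchange of parse trees from [Jerrum and Snir 1982].

**Theorem 2.** *A $(\min,+)$ circuit that computes $\mathrm{OPT}$ exactly on $I(n,m)$ has at least $(k-1)|Q|=\Omega(m\,\alpha(m,n))$ addition gates.*

*Proof.* A *parse tree* is obtained by unfolding the circuit from its output into a tree, keeping both inputs at each occurrence of a $+$ gate and one input at each occurrence of a $\min$ gate. We call the vertices of a parse tree *positions*. The output equals the minimum, over all parse trees, of the sum of the values at the leaves.

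The links at the leaves of any parse tree form a cover. Otherwise, give them cost $0$ and give all other links a cost larger than the sum of the constants in that parse tree. The output would then be less than $\mathrm{OPT}$.

For $q\in Q$, the set

$$S_q:=\{q\}\cup\{z_v:v\in q\}\cup\{w_v:v\text{ is a core node not in }q\}$$

partitions $V'$. Give cost $1$ to its links and cost $|S_q|+1$ to the others, so that $\mathrm{OPT}=|S_q|$. A parse tree attaining this value contains each link of $S_q$ exactly once, and no other link. Fix such a parse tree $\tau_q$.

For a position $x$ of $\tau_q$, let $U(x)$ be the set of nodes covered by the links below $x$. Suppose that $x$ in $\tau_q$ and $x'$ in $\tau_{q'}$ are occurrences of the same gate. Replacing the subtree at $x$ by the subtree at $x'$ gives a parse tree, and hence a cover. The links of $\tau_q$ that are not below $x$ avoid $U(x)$, so $U(x)\subseteq U(x')$. By symmetry the two sets are equal, and we may write $U(g)$ for a gate $g$ that occurs in some $\tau_q$.

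Let $Z(g)$ be the set of core nodes $v$ such that exactly one of $v,v^*$ lies in $U(g)$. If $g$ occurs at position $x$ of $\tau_q$, then $Z(g)\subseteq q$. Moreover, a node $v\in q$ belongs to $Z(g)$ if and only if exactly one of the leaves $q,z_v$ lies below $x$.

Each $q\in Q$ belongs to the groups of $k+1$ distinct hubs, the *hubs of $q$*. In $\tau_q$, mark the leaf $q$ and the leaves $z_e$ of these hubs. With $k+2$ marked leaves, exactly $k+1$ positions have two children that both lead to marked leaves. These positions have distinct sets $U$, so they are occurrences of distinct addition gates.

Let $g$ be such a gate, with $p\ge2$ marked leaves below its position. If $q$ is not among them, then $Z(g)$ contains $p$ hubs of $q$. Otherwise it contains $k+2-p$. The positions of the second kind form a chain with distinct values of $p$, so at most two of them have $p>k$. Hence for at least $k-1$ addition gates $g$ in $\tau_q$, the set $Z(g)$ contains two hubs of $q$. Assign these gates to $q$.

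Suppose that $g$ is assigned to both $q$ and $q'$, where the top of $q'$ is at a level no higher than the top of $q$. Let $e,e'\in Z(g)$ be two hubs of $q$. Then $q'$ contains $e$, and its top lies between the level of $e$ and that of the top of $q$. Thus $q'\in Q_e$, and likewise $q'\in Q_{e'}$. By Lemma 1(c), $q'=q$. ∎

Finally, we allow a single output, $\max$ gates and approximation at the same time. The bound becomes weaker, but remains superlinear.

**Theorem 3.** *Let $\rho\ge1$. A $(\min,\max,+)$ circuit that $\rho$-approximates $\mathrm{OPT}$ on $I(n,m)$ has at least $\frac{|Q|}{270}\log_3\frac k{18}$ gates. The same holds for an $(\vee,\wedge)$ circuit that decides, from the indicator vector of $F\subseteq L$, whether $T+F$ is 2-connected.*

By (2), this is $\Omega(m\log\alpha(m,n))$ as $\alpha(m,n)$ grows.

*Proof.* The first statement reduces to the second as in [Jukna and Seiwert 2020]. Give cost $0$ to the links of $F$ and cost $1$ to the others, and call a vertex *true* when its value is $0$. Then $\min$ acts as $\vee$, both $\max$ and $+$ act as $\wedge$, and the output is true exactly when $F$ is a cover.

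Consider an $(\vee,\wedge)$ circuit with $S$ gates. Discard unused sources, and insert binary trees of copy vertices so that all out-degrees are at most $2$. The resulting graph has $\nu\le5S$ vertices and maximum degree $4$. Fix a topological order on it. We shall find many pairs of sources that are close in the underlying undirected graph.

Fix a rank $j<k$. Start with $F=L$ and process the hubs $e$ of rank $j$ from the highest level to the lowest, as follows.

i) If $F$ has a long link that contains $e$ and is not in $Q_e$, delete all of $Q_e$ from $F$. We say that $e$ is *skipped*.

ii) Otherwise, delete $w_e$ and all links of $Q_e$ but one. The link to be *kept* is chosen below.

The groups of rank $j$ are disjoint, so $Q_e$ is intact when $e$ is reached, and kept links are never deleted. Hence $F$ remains a cover.

A long link that contains $e$ and is not in $Q_e$ belongs to a group of a higher block of rank $j$. If it is still in $F$, it is a kept link. Every block has at least two levels. So if the block of $e$ has $H$ hubs, the higher blocks of rank $j$ have at most $H(1/4+1/16+\cdots)=H/3$ hubs in total. Each kept link contains only one node per level. Therefore at most a third of the hubs of each block are skipped. By Lemma 1(a), the groups of the other hubs contain at least $2|Q|/3$ links.

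Consider the step of a hub $e$ that is not skipped. Let $p:=|Q_e|\ge4$ and $F_0:=F-Q_e-w_e$. Then $F_0$ covers every node of $V'$ except $e$. Call a vertex $g$ *open* if it is false on $F_0$, and in that case let

$$Y(g):=\{q\in Q_e: g\text{ is true on }F_0+q\}.$$

The output is open and has $Y=Q_e$. Let $g_e$ be the first open vertex with $|Y(g_e)|\ge p/3$. It is not a source, since $p/3>1$. It is not a copy vertex or an $\wedge$ gate, since an open vertex of these types has an open input whose set $Y$ is at least as large. So $g_e$ is the disjunction of two earlier open vertices, and $|Y(g_e)|<2p/3$.

For each $q\in Y(g_e)$, trace back from $g_e$ along vertices that are false on $F_0$ and true on $F_0+q$. This leads to the source $q$. Let $H_e$ be the union of these paths. It is connected and contains at least $p/3$, hence at least two, sources from $Q_e$.

Every vertex $g$ of $H_e$ is true on $F$, is open, and has $|Y(g)|<2p/3$. By averaging, there is a link $q\in Q_e$ such that at least a third of the vertices of $H_e$ are false on $F_0+q$. This is the link we keep. Since $F$ only shrinks, each vertex turns from true to false at most once during the process. Therefore

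$$\sum_e|V(H_e)|\le3\nu,$$

where the sum is over the hubs of rank $j$ that are not skipped.

Walk once around a spanning tree of $H_e$, list its sources in order of first visit, and pair each with its cyclic successor. The distances within these pairs add up to at most $2|V(H_e)|$. Rank $j$ thus yields at least $2|Q|/9$ ordered pairs of distinct long links, each pair within one group, of total distance at most $6\nu$.

Repeat this for $j=0,\dots,k-1$, starting from $F=L$ each time. By Lemma 1(c), no pair appears twice. We obtain at least $2k|Q|/9$ pairs of total distance at most $6k\nu$, so at least $k|Q|/9$ of them have distance at most $d:=54\nu/|Q|$. In a graph of maximum degree $4$, fewer than $2\cdot3^d$ other vertices lie within distance $d$ of a given one. Hence $k/9\le2\cdot3^d$, and

$$S\ge\frac\nu5=\frac{d\,|Q|}{270}\ge\frac{|Q|}{270}\log_3\frac k{18}.\qquad∎$$

## 4. An optimal recurrence for Up-link NC-WTAP

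We now regroup (1) so as to match Theorems 1 and 2. We use the following result of [Tarjan 1979]; see also [Chazelle 1987]. Suppose that a rooted tree with at most $n$ nodes is labeled by elements of a semigroup. Then the products along $m\ge n$ given vertical paths can be computed by a fixed sequence of $O(m\,\alpha(m,n))$ semigroup operations.

Apply this to the links, in the free semigroup generated by $V'$, and discard unused products. We obtain a family $\Sigma\supseteq L$ of $O(m\,\alpha(m,n))$ vertical paths, called *segments*. Each segment $\sigma$ with more than one node has a fixed splitting into a lower segment $\mathrm{lo}(\sigma)$ and an upper segment $\mathrm{up}(\sigma)$. Every segment arises from some link by repeated splitting. Since $L$ is a cover, $\Sigma$ contains all one-node paths in $V'$.

Passing minima down such a family is the idea of the transmuter of [Tarjan 1982]. Here we also carry the costs of the subtrees that hang from a segment. Let $\mathrm{ch}(v)$ be the sum of $D$ over the children of $v$, and let $\mathrm{sib}(v)$ be its sum over the siblings of $v$. If $u_0$ is the bottom of $\ell$, the expression in braces in (1) equals

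$$\mathrm{val}(v,\ell):=c(\ell)+\mathrm{ch}(u_0)+\sum_{u\in\ell,\ u\text{ strictly below }v}\mathrm{sib}(u).$$

For a segment $\sigma$ with bottom $v$, let $W(\sigma):=\sum_{u\in\sigma}\mathrm{sib}(u)$. Let $K(\sigma)$ be the minimum of $\mathrm{val}(v,\ell)$ over the links $\ell$ from which $\sigma$ arises by zero or more splittings. The segment $\{v\}$ arises from exactly the links that contain $v$, so $D(v)=K(\{v\})$. Moreover,

$$W(\{v\})=\mathrm{sib}(v),\qquad W(\sigma)=W(\mathrm{lo}(\sigma))+W(\mathrm{up}(\sigma)).\tag{4}$$

Distinguishing the last splitting that produces $\sigma$, we also get

$$K(\sigma)=\min\begin{cases}c(\sigma)+\mathrm{ch}(v),&\text{if }\sigma\in L,\\ K(\tau),&\text{for each }\tau\text{ with }\mathrm{lo}(\tau)=\sigma,\\ K(\tau)+W(\mathrm{lo}(\tau)),&\text{for each }\tau\text{ with }\mathrm{up}(\tau)=\sigma.\end{cases}\tag{5}$$

Algorithm 1 evaluates each quantity after those on which it depends. In (5), $\tau$ is either longer than $\sigma$ with the same bottom, or has a deeper bottom. In the latter case, $\mathrm{lo}(\tau)$ lies strictly below $\sigma$. In (4), $\mathrm{lo}(\sigma)$ has a deeper top than $\sigma$, and $\mathrm{up}(\sigma)$ is shorter with the same top.

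**Algorithm 1:** A $(\min,+)$ circuit for Up-link NC-WTAP

```
Input:  the costs c; the tree, the links and Σ are fixed.
Output: D(v) for all v in V', and OPT.
for d from the maximum depth down to 2 do
    compute ch(v) for all v of depth d
    for σ in Σ with bottom at depth d, longest first, do
        compute K(σ) by (5)
    D(v) ← K({v}) for all v of depth d
    compute sib(v) for all v of depth d
    for σ in Σ with top at depth d, shortest first, do
        compute W(σ) by (4)
OPT ← sum of D(v) over the children v of r+
```

Prefix and suffix sums over each list of children give all values $\mathrm{ch}$ and $\mathrm{sib}$ with $O(n)$ additions. Each segment contributes a constant number of terms to (4) and (5). We have proved the following theorem.

**Theorem 4.** *For every feasible instance of Up-link* NC-WTAP *with at most $n$ nodes and at most $m$ links, where $m\ge n$, there is a $(\min,+)$ circuit with $O(m\,\alpha(m,n))$ gates that computes all values $D(v)$ and $\mathrm{OPT}$.*

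## 5. Conclusion

The worst-case $(\min,+)$ circuit complexity of Up-link NC-WTAP is $\Theta(m\,\alpha(m,n))$, so no recurrence in these two operations alone gives a linear-time algorithm. We do not know whether $\log\alpha(m,n)$ can be replaced by $\alpha(m,n)$ in Theorem 3. We also do not know whether a superlinear bound holds for algorithms that may add, subtract and compare costs.
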